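# Curvature Thresholds for Global Consensus on Generalized Stiefel Manifolds and Convex Hypersurfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed algorithms on a compact submanifold are usually analyzed under the hypothesis that the agents start in a region that shrinks as the curvature grows. This paper determines how much curvature the underlying consensus protocol tolerates without that hypothesis. Call a submanifold *synchronizing* if, on every connected network, every second-order critical point of the consensus potential is a consensus. We prove that the generalized Stiefel manifold $\{X\in\mathbb R^{n\times p}:X^\top BX=I\}$ is synchronizing whenever $\log\operatorname{cond}(B)<4n/(25p)-4$. When $p$ divides $n$, we construct spurious local minimizers with $\log\operatorname{cond}(B)=\mathcal O((n/p)\log 2p)$. For ellipsoids the critical condition number is therefore $e^{\Theta(n)}$. In particular, Markdahl's question whether boundaries of convex sets synchronize has a negative answer in every dimension, even for ellipsoids. For general convex hypersurfaces of dimension $m$, the threshold for the ratio of the extreme principal curvatures is exactly $m/2$. Under the sufficient conditions, a randomly perturbed single-step protocol reaches agreement from every initial state in polynomially many rounds.

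**Keywords.** Distributed optimization, consensus on manifolds, generalized Stiefel manifold, extrinsic curvature, benign landscape.

## 1 Introduction

Many learning problems are solved by a network of agents whose common decision variable lies on a manifold. Generalized eigenvalue problems, for example, are posed on the generalized Stiefel manifold
$$\mathrm{St}_B(n,p)=\{X\in\mathbb R^{n\times p}:X^\top BX=I_p\},\qquad B\succ0,$$
which is an ellipsoid when $p=1$.

To minimize $\frac1N\sum_if_i$ over a compact submanifold $\mathcal M$ of a Euclidean space, agent $i$ keeps a copy $X_i\in\mathcal M$. The standard extrinsic methods combine a local search direction $v_{i,k}$ with a gradient step on the consensus potential
$$h(\mathbf X)=\tfrac12\sum_{i<j}w_{ij}\|X_i-X_j\|^2.\tag{1}$$
With a retraction $\mathcal R$, the update is
$$X_{i,k+1}=\mathcal R_{X_{i,k}}\big(-\alpha\operatorname{grad}_ih(\mathbf X_k)+v_{i,k}\big).\tag{2}$$

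Zhao, Wang, Lei and Chen [1] analyze (2) for weakly convex stochastic costs in terms of a bound $\kappa_g$ on the second fundamental form. They use several gossip steps per iteration and require the agents to start within $1/(20\kappa_g)$ of their induced mean. Their experiments vary $\kappa_g$ through the condition number of $B$.

This raises a basic question. Does large curvature only shrink the region covered by the analysis, or does it create stable states of disagreement? We show that it does create them, and we locate the curvature at which they first appear.

### 1.1 Literature Review

Local linear convergence of the consensus step is known on the Stiefel manifold [2] and on compact submanifolds [3]. Hu and Deng [4] allow a single gossip step, in a region that shrinks with the spectral gap. These results are local.

The global study of (1) goes back to Sarlette and Sepulchre [5]. Markdahl, Thunberg and Gonçalves proved almost global consensus on every connected graph for spheres of dimension at least two [6] and for some Stiefel manifolds [7]. McRae and Boumal [8] obtained the optimal range $p\le n-2$. Markdahl [9] showed that simple connectivity is necessary.

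The closest work is [10]. It gives a sufficient inequality for hypersurfaces and leaves open whether all boundaries of convex sets, of dimension at least two, synchronize. It also observes that a different protocol on an ellipsoid is equivalent to the protocol on a sphere. In the same way, a $B$-weighted inner product reduces $\mathrm{St}_B(n,p)$ to the setting of [8]. The present paper concerns the Euclidean inner product used in [1] and [10], where this reduction is unavailable. In the related setting of the length functional, Cheng [11] found stable geodesic nets in convex hypersurfaces.

Several of our tools are borrowed. Averaging a second variation over a family of vector fields comes from Lawson and Simons [12] and Leung [13], and underlies [6–8, 10]. Adding a drift to such a family is familiar from the moment stability of stochastic flows [14]. The ground-state transform is classical, and the saddle-escape argument adapts [15, 16]. Table 1 compares the results.

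**Table 1.** Guarantees for the consensus protocol on connected networks.

| Reference | Manifold | Initial points | Outcome |
|---|---|---|---|
| [1, 3, 4] | compact | local region | consensus |
| [6, 8] | sphere; Stiefel with $p\le n-2$ | almost all | consensus |
| [9] | not simply connected | positive measure | failure on some network |
| Theorems 1, 4 | $\mathrm{St}_B$, $\log\operatorname{cond}(B)<\frac{4n}{25p}-4$ | all, with perturbations | consensus |
| Theorem 2 | some $\mathrm{St}_B$, $p$ dividing $n$, $\log\operatorname{cond}(B)=\mathcal O(\frac np\log2p)$ | open set | failure on some network |
| Theorems 3, 4 | convex, curvature ratio $\le m/2$ | all, with perturbations | consensus; $m/2$ is optimal |

### 1.2 Main Contributions

First, we prove that $\mathrm{St}_B(n,p)$ remains synchronizing up to condition numbers exponential in $n/p$. One cluster of $\mathcal O(p)$ comparable eigenvalues, anywhere in the spectrum of $B$, is enough. The proof uses the logarithmic barrier of a confocal quadric.

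Second, we show that widely separated eigenvalues create spurious local minimizers. For ellipsoids, the two results determine the logarithm of the critical condition number up to a constant factor. For general $p$ dividing $n$, they determine it up to a factor $\mathcal O(\log2p)$ once $n/p$ exceeds an absolute constant.

Finally, we find the exact curvature threshold for convex hypersurfaces, and we translate the landscape results into statements about iteration (2).

### 1.3 Paper Organization

Section 2 collects the geometric facts. Section 3 formulates the problem and the algorithm. Section 4 contains the main results, and Section 5 concludes. Three proofs are deferred to the Appendix.

## 2 Preliminaries

**Notations.** Matrices carry the Frobenius norm, and $\operatorname{sym}A=(A+A^\top)/2$. For functions on a finite probability space, $\mathbb E$ is the mean, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the $L^2$ inner product and norm. Logarithms are natural. Submanifolds are smooth, compact and without boundary.

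### 2.1 Riemannian Geometry

Let $\mathcal P_X$ and $\mathcal P_X^\perp$ be the projections onto the tangent and normal spaces at $X$. Let $\Pi$ be the second fundamental form, and set $\kappa_g=\max_{\|V\|=1}\|\Pi(V,V)\|$.

On $\mathrm{St}_B(n,p)$, a matrix $V$ is tangent at $X$ exactly when $\operatorname{sym}(X^\top BV)=0$. The normal vectors are $BXS$ with $S$ symmetric. Differentiating the constraint twice along a geodesic gives
$$\operatorname{sym}\big(X^\top B\,\Pi(V,V)\big)=-V^\top BV.\tag{3}$$

A *convex hypersurface* is the boundary of a convex body in $\mathbb R^{m+1}$ with positive principal curvatures. Write $\kappa_-$ for their minimum over the hypersurface, and $H(x)$ for their sum at $x$. Their maximum is $\kappa_g$. The outer unit normal $x\mapsto\mathbf n_x$ is a diffeomorphism onto the sphere. By Blaschke's rolling theorem [17], the body contains the ball of radius $1/\kappa_g$ centered at $x-\mathbf n_x/\kappa_g$, for every boundary point $x$.

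### 2.2 Laplacians and Markov Generators

Let $\mathcal L$ be the nonnegative Laplacian on the sphere $\mathbb S^m$. On $\mathrm{SO}(p)$, $p\ge2$, let $\mathcal L=-\sum_{a<b}\partial_{ab}^2$, where $\partial_{ab}$ differentiates along $Q\mapsto e^{tJ_{ab}}Q$ and $J_{ab}=e_ae_b^\top-e_be_a^\top$.

The smallest positive eigenvalue $\lambda_1$ is $m$ on $\mathbb S^m$ and $p-1$ on $\mathrm{SO}(p)$. In both cases its eigenspace consists of the restrictions of linear functions. For $\mathrm{SO}(p)$, this follows from the Casimir formula [18]: the eigenvalues are $\sum_i\mu_i(\mu_i+p-2i)$, over the dominant weights $\mu$ with integer entries. Polynomials of degree at most two form an $\mathcal L$-invariant space.

A *generator* on a finite probability space $(\Omega,\pi)$, with $\pi>0$, is an irreducible self-adjoint operator $\mathsf L$ on $L^2(\pi)$ that annihilates constants and has nonpositive off-diagonal entries.

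## 3 The Riemannian Consensus Protocol

### 3.1 Problem Formulation

**Assumption 1.** The matrix $W=(w_{ij})$ is symmetric, nonnegative and doubly stochastic, and its graph is connected. Its spectral gap is $\gamma=1-\lambda_2(W)$.

We call such a matrix a *network*. With $\nu_i=\sum_jw_{ij}(X_i-X_j)$, every configuration satisfies
$$\operatorname{grad}_ih=\mathcal P_{X_i}\nu_i,\qquad \operatorname{Hess}h[\mathbf V]=\sum_{i<j}w_{ij}\|V_i-V_j\|^2+\sum_i\langle\nu_i,\Pi(V_i,V_i)\rangle.\tag{4}$$

**Definition 1.** The submanifold $\mathcal M$ is *synchronizing* if, for every network, $\operatorname{grad}h(\mathbf X)=0$ and $\operatorname{Hess}h(\mathbf X)\succeq0$ imply $X_1=\dots=X_N$. A *trap* is a local minimizer of $h$, for some network, that is not a consensus. It is *nondegenerate* if its Hessian is positive definite.

For real-analytic $\mathcal M$, such as $\mathrm{St}_B(n,p)$, these notions govern the gradient flow of $h$. If $\mathcal M$ is synchronizing, the flow reaches consensus from almost every initial point, by the standard argument recalled in [8, Sec. 1.2]. A trap is Lyapunov stable [19], so an open set of initial points then fails to reach consensus.

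Every generator defines a network with agent set $\Omega$. Put $w_{ij}=-\pi_i\mathsf L_{ij}$ for $i\ne j$, multiply by a small constant, and complete the diagonal. Ignoring that constant, we have $\nu_i=\pi_i(\mathsf L\mathbf X)_i$ and
$$\operatorname{Hess}h[\mathbf V]=\langle\mathbf V,\mathsf L\mathbf V\rangle+\langle\mathsf L\mathbf X,\Pi(\mathbf V,\mathbf V)\rangle.\tag{5}$$

### 3.2 The Algorithm

Fix a smooth retraction $\mathcal R$, and let $G$ denote one step of (2) with $v_{i,k}=0$. It takes one communication round. The following procedure adds only occasional private perturbations.

**Algorithm 1** (perturbed single-step consensus).

*Input:* any $\mathbf X\in\mathcal M^N$, a step size $\alpha$, a radius $\varrho$, and integers $J,S$.

Repeat the following epoch $J$ times.

1. Each agent draws $\xi_i$, with independent uniform $\pm1$ coordinates in an orthonormal basis of $T_{X_i}\mathcal M$, and sets $X_i\leftarrow\mathcal R_{X_i}(\varrho\,\xi_i)$.
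2. The agents apply $\mathbf X\leftarrow G(\mathbf X)$ for $S$ rounds.

## 4 Main Results

### 4.1 Key Lemmas

The positive results rest on a two-point inequality that does not involve the network.

**Definition 2.** A *certificate* for $\mathcal M$ consists of finitely many smooth tangent fields $V_a$, a smooth map $Z$ into the ambient space with $\mathcal P^\perp Z=\sum_a\Pi(V_a,V_a)$, and a constant $c_0>0$, such that for all $X,X'\in\mathcal M$,
$$\sum_a\|V_a(X)-V_a(X')\|^2+\langle X-X',Z(X)-Z(X')\rangle\le-c_0\|X-X'\|^4.\tag{6}$$

**Lemma 1.** *Given a certificate, put $\mathbf V_a=(V_a(X_i))_i$ and $\mathbf Z=(Z(X_i))_i$. Every network and configuration satisfy*
$$\sum_a\operatorname{Hess}h[\mathbf V_a]+\langle\operatorname{grad}h,\mathbf Z\rangle\le-\frac{8c_0}N\,h(\mathbf X)^2.\tag{7}$$
*In particular, $\mathcal M$ is synchronizing.*

*Proof.* By (4), the left side of (7) is the sum over $i<j$ of $w_{ij}$ times the left side of (6) at $(X_i,X_j)$. Since $\sum_{i<j}w_{ij}\le N/2$, Cauchy–Schwarz gives $\sum_{i<j}w_{ij}\|X_i-X_j\|^4\ge8h^2/N$. ∎

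The remaining lemmas are used to build traps. The first replaces a Laplacian by a finite network.

**Lemma 2.** *Let $\Sigma$ be $\mathbb S^m$ or $\mathrm{SO}(p)$, $p\ge2$, with its invariant probability measure. For every $t>0$ there is a generator $\mathsf L$ on a finite space $(\Omega,\pi)$, $\Omega\subset\Sigma$, such that:*

*(a) $\pi$ integrates polynomials of degree at most four exactly;*

*(b) $\mathsf Lf=\frac{1-e^{-t\lambda}}{1-e^{-t\lambda_1}}f$ whenever $f$ is a polynomial of degree at most two with $\mathcal Lf=\lambda f$;*

*(c) $\langle f,\mathsf Lf\rangle\ge\|f\|^2$ whenever $\mathbb Ef=0$, with equality only for linear $f$.*

*Proof.* Let $\phi_0=1,\phi_1,\dots$ be orthonormal eigenfunctions of $\mathcal L$, with eigenvalues $\lambda_j$. The series $\sum_je^{-t\lambda_j}\phi_j(x)\phi_j(y)$ converges uniformly to the positive heat kernel. Choose a positive partial sum $K(x,y)$ whose eigenfunctions span a space containing all polynomials of degree at most two.

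By Carathéodory's theorem, some finitely supported probability measure $\pi$ integrates all pairwise products of these eigenfunctions exactly. This gives (a). Define
$$\mathsf Kf(x)=\sum_y\pi(y)K(x,y)f(y).$$
The retained $\phi_j$ are orthonormal eigenfunctions of $\mathsf K$ with eigenvalues $e^{-t\lambda_j}$, and $\mathsf K$ vanishes on their orthogonal complement. Hence $\mathsf L=(I-\mathsf K)/(1-e^{-t\lambda_1})$ is a generator satisfying (b) and (c). ∎

The next lemma gives a network of orthogonal matrices that can be destabilized only through a nonconstant normal displacement. Its proof is in Appendix A.

**Lemma 3.** *For $p=1$, let $\Omega=\{\pm1\}$ be uniform and $\mathsf Lf=f-\mathbb Ef$. For $p\ge2$, take $\Omega\subset\mathrm{SO}(p)$ and $\mathsf L$ from Lemma 2, with $t$ sufficiently small. For any $u:\Omega\to\mathbb R^{p\times p}$, the functions $V(Q)=Qu(Q)$ and $s=\operatorname{sym}u$ satisfy*
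$$\langle V,(\mathsf L-1)V\rangle\ge\tfrac1p\|\mathbb EV\|^2-36p\,\|s-\mathbb Es\|^2.\tag{8}$$

We will stack $r$ copies of this network, with slightly varying radii. Let $T\ge2$, $\delta=1/(4T)$, $A=30T$ and $0<\theta_k\le1/(4A)$. Let $\eta_2,\dots,\eta_r$ be independent uniform signs, put $\eta_1=\eta_{r+1}=0$, and define
$$g_k=1+\delta\eta_k-\delta\theta_k\eta_{k+1}\in[\tfrac12,\tfrac32],\qquad \mathsf F_ef=f-\mathbb E_{\eta_e}f.\tag{9}$$
The following estimate is uniform in $r$. Its proof is in Appendix B.

**Lemma 4.** *Let $f_1,\dots,f_r$ be functions of $\eta$ with values in a Hilbert space, and suppose that $\sum_lg_lf_l=0$. Then, for every $k$,*
$$\|f_k\|\le4\sum_{l<k}\|f_l\|+2\sum_{e>k}A^{e-k}\sum_{l\le e}\|\mathsf F_ef_l\|.$$

### 4.2 Consensus on Generalized Stiefel Manifolds

The relevant quantity is a smoothed count of the eigenvalues of $B$ at the most crowded scale:
$$d_{\rm eff}(B)=\max_{\mu>0}\operatorname{tr}\big[\mu B(B+\mu I)^{-2}\big].$$

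**Theorem 1.** *If $d_{\rm eff}(B)>25p/4$, then $\mathrm{St}_B(n,p)$ has a certificate and is synchronizing. This holds in particular when*
$$\log\operatorname{cond}(B)<\frac{4n}{25p}-4.$$

*Proof.* Rescaling $B$ only dilates the manifold, so we may assume that the maximum is attained at $\mu=1$. Put
$$E=(I+B)^{-1},\qquad D=BE,\qquad F=DX,$$
$$U=I-X^\top DX=X^\top BDX,\qquad K=FU^{-1}F^\top.$$
Then $0\prec U\preceq I$, $X^\top BF=U$ and $X^\top BE=F^\top$. Since $D\preceq B$ and the two commute, $F^\top F\preceq U$. Thus $FU^{-1/2}$ has operator norm at most one.

*The fields.* Let $\Gamma_a$ run through the standard basis of $\mathbb R^{n\times p}$, and set $V_a=(E-K)\Gamma_a$. These fields are tangent because $X^\top B(E-K)=0$. Moreover,
$$\sum_aV_a^\top BV_a=\tau(X)I_p,\qquad \tau(X)=\|B^{1/2}E-B^{1/2}K\|^2.$$
The squared singular values of $B^{1/2}E$ are at most $1/4$ and sum to $d_{\rm eff}(B)$. Since $K$ has rank $p$, the Eckart–Young theorem gives
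$$\tau(X)\ge\tau_0:=d_{\rm eff}(B)-p/4>6p.$$

Define
$$Z=-\tau_0FU^{-1}-(\tau(X)-\tau_0)\,BX(X^\top B^2X)^{-1}.$$
Then $X^\top BZ=-\tau(X)I_p$. By (3), $Z-\sum_a\Pi(V_a,V_a)$ is tangent, as Definition 2 requires.

*The two-point inequality.* Mark quantities at $X'$ by primes, and let $\Delta=X-X'$. For every $S\succeq0$,
$$\langle\Delta,BXS\rangle=\tfrac12\operatorname{tr}(S\Delta^\top B\Delta)\ge0,$$
and the same holds with $X$ and $X'$ exchanged. Consequently,
$$\langle\Delta,Z-Z'\rangle\le-\tau_0\varphi,\qquad \varphi:=\langle\Delta,FU^{-1}-F'U'^{-1}\rangle.$$
The identity $2\operatorname{sym}(\Delta^\top DX)=\Delta^\top D\Delta+U'-U$ and its counterpart at $X'$ give
$$2\varphi=\|D^{1/2}\Delta U^{-1/2}\|^2+\|U^{-1/2}(U'-U)U'^{-1/2}\|^2+\|D^{1/2}\Delta U'^{-1/2}\|^2.\tag{10}$$

On the other hand,
$$K-K'=FU^{-1}(D\Delta)^\top+FU^{-1}(U'-U)U'^{-1}F'^\top+D\Delta U'^{-1}F'^\top.$$
Use $D\preceq I$ and the operator-norm bounds on $FU^{-1/2}$ and $F'U'^{-1/2}$. The squared norms of these three terms are then at most the corresponding terms of (10). Therefore
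$$\sum_a\|V_a-V_a'\|^2=p\|K-K'\|^2\le6p\varphi.$$
By (10), $\varphi\ge\lambda_{\min}(D)\|\Delta\|^2$. The left side of (6) is thus at most $-(\tau_0-6p)\lambda_{\min}(D)\|\Delta\|^2$. This proves (6), because the manifold is bounded.

*The condition number.* Rescale so that the logarithms of the eigenvalues lie in $[0,\ell]$, where $\ell=\log\operatorname{cond}(B)$. Let $\sigma(x)=e^x/(1+e^x)^2$, which is even. For $x\in[0,\ell]$,
$$\int_0^\ell\sigma(y-x)\,dy=1-\frac1{1+e^x}-\frac1{1+e^{\ell-x}}\ge1-2\sigma(x)-2\sigma(\ell-x).$$
Summing over the logarithms $x$ of the eigenvalues gives $(\ell+4)\,d_{\rm eff}(B)\ge n$. ∎

**Remark 1.** The matrix $FU^{-1}$ is the gradient of $-\frac12\log\det(I-X^\top DX)$. Since $D^{-1}=B^{-1}+I$, for $p=1$ this is the barrier of an ellipsoid confocal with $\mathcal M$.

**Remark 2.** For $n=1000$ and $p=5$, Theorem 1 covers all condition numbers up to $10^{12}$. It also applies whenever $29p$ eigenvalues lie within a factor four of one another, since each then contributes at least $2/9$ at a common $\mu$. The other eigenvalues are unrestricted.

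We next show that the exponential scale is the correct one. A much shorter axis creates a sharp rim. A cluster of agents straddling that rim can grip it, and the signs $\eta_k$ make the grip stiff. The proof repeats this at every scale.

**Theorem 2.** *Let $n=rp$ with $r\ge2$. Suppose that $B$ has eigenvalues $b_1<\dots<b_r$, each of multiplicity $p$, with*
$$b_{k+1}\ge10^{21}p^4\,b_k.$$
*Then $\mathrm{St}_B(n,p)$ has a trap. For $p=1$, the trap is nondegenerate.*

*Proof.* After an orthogonal change of coordinates, $B=\operatorname{diag}(b_1I_p,\dots,b_rI_p)$. In this proof, the subscript $k$ on $X$ or $V$ denotes its $k$th block of $p$ rows.

Set $T=2\cdot10^4p$, and take $\delta$ and $A$ as in (9). Then
$$b_{k+1}/b_k\ge4A^2T^2.\tag{11}$$
Choose $t_k$ proportional to $T^k/b_k$, with $\sum_kt_k=1$. For $k<r$, put
$$\theta_k=t_{k+1}/t_k=Tb_k/b_{k+1}\le1/(4A),$$
and define $g_k$ by (9). Telescoping gives $\sum_kt_kg_k=1$.

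*Step 1: a critical configuration.* Take $(\Omega,\mathsf L)$ from Lemma 3. The agents are the points
$$(\eta,Q_1,\dots,Q_r)\in\{\pm1\}^{r-1}\times\Omega^r,$$
with the product measure. Their positions are
$$X_k=\rho_k(\eta)Q_k,\qquad \rho_k=\sqrt{t_kg_k/b_k}.$$
These satisfy $X^\top BX=I_p$.

Put
$$\mathsf H=\sum_{e=2}^rb_e\mathsf F_e,\qquad \beta_k=b_k-\frac{\mathsf H\sqrt{g_k}}{\sqrt{g_k}}.$$
The square root is $2^{-1/2}$-Lipschitz on $[\frac12,\frac32]$, so
$$|\beta_k-b_k|\le\delta(1+T)b_k\le b_k/2.\tag{12}$$
Let $\mathsf L_k$ denote $\mathsf L$ acting on the variable $Q_k$. By (12),
$$\mathsf G=\mathsf H+\sum_k\beta_k(\eta)\mathsf L_k$$
is a generator. We use the network that it defines.

Since $\mathsf LQ=Q$, we have $\mathsf GX_k=b_kX_k$. Thus $\mathsf GX=BX$ is normal, and the configuration is critical. It is not a consensus, because $\mathsf GX\ne0$.

*Step 2: the Hessian.* By (3) and (5),
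$$\operatorname{Hess}h[\mathbf V]=\sum_k\langle V_k,(\mathsf G-b_k)V_k\rangle.$$
Write $V_k=T^{-k/2}\sqrt{g_k}\,Q_ku_k$ and $s_k=\operatorname{sym}u_k$, where $u_k$ may depend on all the variables. Since $b_k\rho_k$ is proportional to $T^{k/2}\sqrt{g_k}$, tangency means
$$\sum_kg_ks_k=0.\tag{13}$$
Let $\mathsf D_l=I-\mathbb E_{Q_l}$, and decompose
$$\mathsf G-b_k=\Big(\mathsf H-\frac{\mathsf H\sqrt{g_k}}{\sqrt{g_k}}\Big)+\sum_{l\ne k}\beta_l\mathsf L_l+\beta_k(\mathsf L_k-1).\tag{14}$$

Let $\omega_{\eta\eta'}$ be the edge weights of $\mathsf H$. For a positive function $f$, expansion gives the ground-state identity
$$\langle f\psi,(\mathsf H-\mathsf Hf/f)(f\psi)\rangle=\sum_{\{\eta,\eta'\}}\omega_{\eta\eta'}f(\eta)f(\eta')\|\psi(\eta)-\psi(\eta')\|^2.$$
Apply this with $f=\sqrt{g_k}$ to the first part of (14). For the second part, use $\mathsf L_l\succeq\mathsf D_l$. For the third, use (8) with the other variables fixed. Since $g_k\ge1/2$ and $b_l/4\le\beta_lg_k\le9b_l/4$, we obtain
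$$\operatorname{Hess}h[\mathbf V]\ge\tfrac14\mathcal E-81p\sum_kz_k^2,\tag{15}$$
where
$$\mathcal E=\sum_kT^{-k}\Big(\sum_{e=2}^rb_e\|\mathsf F_eu_k\|^2+\sum_{l\ne k}b_l\|\mathsf D_lu_k\|^2\Big),\qquad z_k^2=b_kT^{-k}\|\mathsf D_ks_k\|^2.$$

*Step 3: absorbing the negative terms.* Define nonnegative numbers $P_k$ and $\Phi_e$ by
$$P_k^2=b_k\sum_{l<k}T^{-l}\|\mathsf D_ku_l\|^2,\qquad \Phi_e^2=b_e\sum_{l\le e}T^{-l}\|\mathsf F_eu_l\|^2.$$
Then $\sum_kP_k^2+\sum_e\Phi_e^2\le\mathcal E$.

The operator $\mathsf D_k$ commutes with multiplication by $g_l$. By (13), Lemma 4 therefore applies to $f_l=\mathsf D_ks_l$. Cauchy–Schwarz gives
$$\sum_{l<k}\|f_l\|\le\sqrt{2T^{k-1}/b_k}\,P_k,\qquad \sum_{l\le e}\|\mathsf F_ef_l\|\le\sqrt{2T^e/b_e}\,\Phi_e.$$
Together with (11), this yields
$$z_k\le4\sqrt{2/T}\,P_k+2\sqrt2\sum_{e>k}(2\sqrt T)^{-(e-k)}\Phi_e.$$
The geometric coefficients sum to at most $T^{-1/2}$. Young's convolution inequality gives $\|z\|_2\le\sqrt{2/T}\,(4\|P\|_2+2\|\Phi\|_2)$. With (15), it follows that
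$$\sum_kz_k^2\le\frac{40}T\mathcal E,\qquad \operatorname{Hess}h[\mathbf V]\ge\Big(\frac14-\frac{3240p}T\Big)\mathcal E\ge\frac{\mathcal E}{12}.\tag{16}$$

*Step 4: the kernel.* Suppose that $\operatorname{Hess}h[\mathbf V]=0$. By (16), $u_k$ depends only on $Q_k$, and $s_k$ is constant. The coefficient of $\eta_e$ in (13) gives $s_e=\theta_{e-1}s_{e-1}$, and the constant term gives $\sum_ks_k=0$. Hence every $s_k$ vanishes. For $p=1$, this means $\mathbf V=0$, which completes that case.

Let $p\ge2$, and put $Y_k(Q)=Qu_k(Q)$. All parts of (14) now contribute nonnegatively, so $\langle Y_k,(\mathsf L-1)Y_k\rangle=0$. By (8), $\mathbb EY_k=0$. By Lemma 2(c), $Y_k$ is linear. The quartic polynomial $\|\operatorname{sym}(Q^\top Y_k(Q))\|^2$ vanishes on $\Omega$, and hence on $\mathrm{SO}(p)$ by Lemma 2(a). Thus $Y_k$ is a linear vector field tangent to $\mathrm{SO}(p)$.

Let $\mathcal A$ be the Lie group of linear bijections of $\operatorname{span}\mathrm{SO}(p)$ that map $\mathrm{SO}(p)$ onto itself. Each $Y_k$ belongs to its Lie algebra. For $(a_1,\dots,a_r)\in\mathcal A^r$, the configuration $X_k=\rho_ka_k(Q_k)$ is feasible and satisfies $\mathsf GX=BX$. It depends linearly and injectively on $(a_k)$.

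These configurations form a manifold of critical points whose tangent space, at our configuration, contains the kernel of the Hessian. The Hessian is therefore positive definite in the transverse directions, there and at nearby points of this manifold. Since $h$ is locally constant along the manifold, Taylor expansion shows that our configuration is a local minimizer. ∎

**Corollary 1.** *Let $K_*(n,p)$ be the infimum of $\operatorname{cond}(B)$ over all $B\succ0$ for which $\mathrm{St}_B(n,p)$ is not synchronizing. If $n=rp$ with $r\ge2$, then*
$$\frac{4n}{25p}-4\le\log K_*(n,p)\le\frac np\,(49+4\log p).$$
*The lower bound holds for all $n\ge p$. In particular, $K_*(n,1)=e^{\Theta(n)}$.*

**Remark 3.** These traps are caused by geometry. For fixed $n$ and $p$, all the manifolds $\mathrm{St}_B(n,p)$ are linear images of one another, and the one with $B=I$ is synchronizing when $p\le n-2$ [8]. The case $p=1$ of Theorem 2 answers the question of [10] negatively in every dimension.

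### 4.3 Consensus on Convex Hypersurfaces

General convex hypersurfaces tolerate far less curvature than ellipsoids, and their threshold can be found exactly.

**Theorem 3.** *Let $m\ge2$.*

*(i) A convex hypersurface in $\mathbb R^{m+1}$ with $H\ge2\kappa_g$ everywhere has a certificate. In particular, it is synchronizing if $\kappa_g/\kappa_-\le m/2$.*

*(ii) For every $K>m/2$, some convex hypersurface with $\kappa_g/\kappa_-<K$ has a nondegenerate trap. It can be chosen arbitrarily $C^1$-close to the unit sphere.*

*Proof.* (i) Take the projected coordinate fields $V_a(x)=\mathcal P_xe_a$ and $Z(x)=-H(x)\mathbf n_x$. Let $c=\langle\mathbf n_x,\mathbf n_y\rangle$. Then
$$\sum_a\|V_a(x)-V_a(y)\|^2=2(1-c^2).$$
By the rolling theorem, $y+(\mathbf n_x-\mathbf n_y)/\kappa_g$ lies in the body. The supporting hyperplane at $x$ gives
$$\langle\mathbf n_x,x-y\rangle\ge(1-c)/\kappa_g,$$
and the same holds with $x$ and $y$ exchanged. The left side of (6) is therefore at most
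$$2(1-c^2)-4(1-c)=-\tfrac12\|\mathbf n_x-\mathbf n_y\|^4.$$
The inverse of the normal map is Lipschitz, so (6) follows.

(ii) Fix $\theta\in(1/K,2/m)$. Take $\Omega\subset\mathbb S^m$ and $\mathsf L$ from Lemma 2, and place each agent $x\in\Omega$ at the point $x$. Then $\mathsf L\mathbf X=\mathbf X$.

For $u\in\mathbb R^{m+1}$, let $V_u(x)=u-\langle u,x\rangle x$. The entries of $\langle u,x\rangle x-u/(m+1)$ are spherical harmonics with eigenvalue $2(m+1)$. By Lemma 2(b),
$$\mathcal P\mathsf LV_u=\mu_tV_u,\qquad \mu_t=\frac{1-e^{-2(m+1)t}}{(m+1)(1-e^{-mt})}\longrightarrow\frac2m\quad(t\to0).$$
Tangent fields orthogonal to every $V_u$ have mean zero, so Lemma 2(c) applies to them. Fix $t$ with $\mu_t>\theta$. Since $\theta<1$, we obtain
$$\langle\mathbf V,\mathsf L\mathbf V\rangle>\theta\|\mathbf V\|^2\quad\text{for every nonzero tangent field }\mathbf V.\tag{17}$$

We now flatten the sphere at the agents. Choose a smooth $\psi:\mathbb R\to[0,1]$ that equals zero on $(-\infty,1]$ and one on $[2,\infty)$. Let $d(x)$ be the spherical distance from $x$ to $\Omega$. For small $\varepsilon>0$, set
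$$\chi=\psi(\log d/\log\varepsilon),\qquad f=\tfrac12(1-\theta)d^2\chi,$$
with $\chi=1$ on $\Omega$. These functions are smooth. As $\varepsilon\to0$, we have $f\to0$ in $C^1$ and $\nabla^2f=(1-\theta)\chi I+o(1)$ uniformly, because
$$d\,\|\nabla\chi\|+d^2\|\nabla^2\chi\|=\mathcal O(1/|\log\varepsilon|).$$

The radial graph $\{(1+f(x))x:x\in\mathbb S^m\}$ has shape operator $I-\nabla^2f+o(1)$. Its principal curvatures lie in $[\theta-o(1),1+o(1)]$. For small $\varepsilon$, it is therefore convex with $\kappa_g/\kappa_-<K$.

At each $x\in\Omega$, the graph has normal $x$ and shape operator exactly $\theta I$. The configuration remains critical. By (5), its Hessian is $\langle\mathbf V,\mathsf L\mathbf V\rangle-\theta\|\mathbf V\|^2$, which is positive definite by (17). ∎

### 4.4 Convergence from Arbitrary Initial Points

The last theorem applies these results to the iteration. Its proof is in Appendix C.

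**Theorem 4.** *There is $\alpha_0>0$, depending only on $\mathcal M$ and $\mathcal R$, such that the following holds for each fixed $\alpha\in(0,\alpha_0]$.*

*(i) Suppose that $\mathcal M$ has a certificate, and let $\zeta\in(0,1/2)$. The parameters of Algorithm 1 can be chosen, depending on the network only through $N$ and $\gamma$, with*
$$JS=\widetilde{\mathcal O}(N^{10}\gamma^{-8})\log(1/\zeta),$$
*so that from every initial configuration, with probability at least $1-\zeta$, the output followed by $k$ further steps of $G$ satisfies*
$$\max_{i,j}\|X_i-X_j\|^2\le C(1-\alpha\gamma/4)^k\qquad\text{for all }k\ge0.$$
*The constants depend only on $\mathcal M$, $\mathcal R$, $\alpha$ and the certificate.*

*(ii) Let $\mathbf X^*$ be a nondegenerate trap for the network. If $\|\mathbf X_0-\mathbf X^*\|$ and $\sup_{i,k}\|v_{i,k}\|$ are sufficiently small and $v_{i,k}\to0$, then iteration (2) converges to $\mathbf X^*$.*

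**Remark 4.** On the manifolds of Theorems 1 and 3(i), the single-step protocol thus supplies the initialization assumed in [1], at a cost independent of the optimization accuracy. Conversely, the search directions of [1] are bounded by the Lipschitz constant divided by the proximal parameter. By part (ii), all three of its methods can converge to disagreement when run with one gossip step, whatever the Lipschitz costs.

## 5 Conclusion

Curvature alone can destroy global consensus. On convex hypersurfaces of dimension $m$, this becomes possible exactly when the curvature ratio exceeds $m/2$. On ellipsoids, the critical condition number is exponential in the dimension. On generalized Stiefel manifolds, its logarithm is of order $n/p$, up to a logarithmic factor in $p$.

Some questions remain. We have not removed that factor or the divisibility hypothesis of Theorem 2. The constants and the exponents in Theorem 4 are not optimized, and the small instance $n=10$, $p=5$ tested in [1] lies between our bounds. The traps of Theorem 2 use at least exponentially many agents in $n/p$, and we do not know whether so many are necessary.

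## Appendix

### A. Proof of Lemma 3

For $p=1$, the left side of (8) is $-(\mathbb EV)^2$, and $\|s-\mathbb Es\|^2=(\mathbb EV)^2$. This proves the claim in that case.

Let $p\ge2$. Put $\Gamma=\mathbb EV$, and consider the tangent field $Y=\Gamma-Q\Gamma^\top Q$ on $\mathrm{SO}(p)$. The identity
$$\sum_{a<b}J_{ab}MJ_{ab}=M^\top-(\operatorname{tr}M)I$$
gives
$$\mathcal L(Q\Gamma^\top Q)=2(p-1)Q\Gamma^\top Q-2\Gamma+2\operatorname{tr}(\Gamma^\top Q)Q.$$
Hence
$$\Psi:=\Big(\frac{\mathcal L}{p-1}-1\Big)Y=\frac{2\Gamma}{p-1}-QS,\qquad S=2\operatorname{sym}(Q^\top\Gamma)+\frac{2\operatorname{tr}(\Gamma^\top Q)}{p-1}I.$$
The function $S$ is symmetric, has mean zero, and satisfies $\|S\|\le6\|\Gamma\|$.

Let $\Gamma'=\mathbb E[Q\Gamma^\top Q]$. For $p\ge3$, $\Gamma'=\Gamma/p$. For $p=2$, it is the orthogonal projection of $\Gamma$ onto the symmetric traceless matrices. In both cases,
$$\|\Gamma'\|^2\le\tfrac2{p-1}\langle\Gamma,\Gamma'\rangle.\tag{18}$$

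Expand $Y$ in eigenfunctions of $\mathcal L$. Keep its constant and linear components, and rescale the others to obtain $\widetilde Y$ with $(\mathsf L-1)\widetilde Y=\Psi$ on $\Omega$. By Lemma 2(b), the finitely many rescaling factors tend to one as $t\to0$. Since $Y$ is pointwise orthogonal to $QS$,
$$\langle\Psi,\widetilde Y\rangle=\tfrac2{p-1}\langle\Gamma,\Gamma-\Gamma'\rangle+o(1)\|\Gamma\|^2,$$
uniformly in $\Gamma$. Also,
$$\langle\Psi,V\rangle=\tfrac2{p-1}\|\Gamma\|^2-\langle S,s-\mathbb Es\rangle.$$

By Lemma 2(c), $\langle f,(\mathsf L-1)f\rangle\ge-\|\mathbb Ef\|^2$ for every $f$. Apply this to $f=V-\widetilde Y$, whose mean is $\Gamma'$. Using (18), for small $t$ we obtain
$$\begin{aligned}\langle V,(\mathsf L-1)V\rangle&\ge2\langle\Psi,V\rangle-\langle\Psi,\widetilde Y\rangle-\|\Gamma'\|^2\\&\ge\tfrac2p\|\Gamma\|^2-12\|\Gamma\|\,\|s-\mathbb Es\|.\end{aligned}$$
The inequality $12xy\le x^2/p+36py^2$ gives (8). ∎

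### B. Proof of Lemma 4

Put $a_l=\|f_l\|$ and $\phi_e=\sum_{l\le e}\|\mathsf F_ef_l\|$. For $e\ge2$, multiply $\sum_lg_lf_l=0$ by $\eta_e$ and average over $\eta_e$. For $l\le e$, split $f_l=\mathbb E_{\eta_e}f_l+\mathsf F_ef_l$. Only $g_e$ and $g_{e-1}$ depend on $\eta_e$, so
$$\delta\,\|\mathbb E_{\eta_e}(f_e-\theta_{e-1}f_{e-1})\|\le\tfrac32\Big(\phi_e+\sum_{l>e}a_l\Big).$$
Since $a_e\le\|\mathbb E_{\eta_e}f_e\|+\phi_e$, it follows that
$$a_e\le\frac{a_{e-1}}{4A}+7T\Big(\phi_e+\sum_{l>e}a_l\Big).$$

Let $\Sigma=\sum_{e>k}A^{e-k}a_e$ and $\Phi=\sum_{e>k}A^{e-k}\phi_e$. Multiplying by $A^{e-k}$ and summing gives
$$\Sigma\le\tfrac14(a_k+\Sigma)+7T\Phi+\frac{7T}{A-1}\Sigma.$$
The last coefficient is at most $1/4$, so $\Sigma\le a_k/2+14T\Phi$. Therefore
$$\sum_{e>k}a_e\le\Sigma/A\le a_k/60+\Phi/2.$$
The constraint and (9) also give $a_k\le3\sum_{l\ne k}a_l$. Combining these bounds yields $a_k\le4\sum_{l<k}a_l+2\Phi$. ∎

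### C. Proof of Theorem 4

Norms of configurations are Euclidean here. The constants $c,C>0$ do not depend on the network.

*Descent and linearization.* We have $\|I-W\|_{\rm op}\le2$, $\|\nu_i\|\le\operatorname{diam}\mathcal M$, and $\mathcal R_X(v)=X+v+\mathcal O(\|v\|^2)$. For small $\alpha_0$, expansion of (1) therefore gives
$$h(G(\mathbf X))\le h(\mathbf X)-\tfrac\alpha2\|\operatorname{grad}h\|^2,\qquad \|G(\mathbf X)-\mathbf X\|\le C\|\operatorname{grad}h\|.\tag{19}$$
By (4), we may also assume that $\alpha\|\operatorname{Hess}h\|_{\rm op}\le1$.

Extend $G$ to a neighborhood of $\mathcal M^N$ by blockwise nearest-point projection. It is a composition of smooth blockwise maps and the bounded linear map $\mathbf X\mapsto(\mathbf X,(I-W)\mathbf X)$. Its first two derivatives are thus bounded independently of the network, as is the derivative of $\operatorname{grad}h$.

The derivative of $G$ at $\mathbf X$ differs by $\mathcal O(\|\operatorname{grad}h\|)$ from the symmetric positive semidefinite operator
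$$M=(I-\alpha\operatorname{Hess}h(\mathbf X))\mathcal P_{\mathbf X}.$$
Suppose that $\sigma$ is small, $\|\operatorname{grad}h(\mathbf X)\|\le\sigma$, and $\mathbf Y,\mathbf Y'$ lie within $\sigma$ of $\mathbf X$. Then
$$\|G(\mathbf Y)-G(\mathbf Y')-M(\mathbf Y-\mathbf Y')\|\le C\sigma\|\mathbf Y-\mathbf Y'\|.\tag{20}$$

At a nondegenerate trap, $\|M\|_{\rm op}<1$. By (20), $G$ contracts a small ball toward the trap. The search directions add an error of at most $C\|\mathbf v_k\|$ per step. This proves (ii).

*The local region.* By compactness, $\|\mathcal P_X^\perp(X-X')\|\le K_0\|X-X'\|^2$ for some $K_0>0$. Thus $\sum_i\|\mathcal P^\perp\nu_i\|\le4K_0h$.

Let $\bar{\mathbf X}$ repeat the Euclidean mean, so that $\|\mathbf X-\bar{\mathbf X}\|^2\le2h/\gamma$. Put $h_0=\gamma/(64K_0^2)$. If $h\le2h_0$, then
$$\langle\operatorname{grad}h,\mathbf X-\bar{\mathbf X}\rangle\ge2h-4K_0h\|\mathbf X-\bar{\mathbf X}\|\ge h.$$
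Hence $\|\operatorname{grad}h\|^2\ge\gamma h/2$, and (19) gives
$$h(G(\mathbf X))\le(1-\alpha\gamma/4)h(\mathbf X).\tag{21}$$

*Parameters.* Let $\vartheta=c\gamma^2/N^2\le1/2$, with $c$ small. If $h>h_0$, then (7) implies
$$\|\operatorname{grad}h\|\ge\vartheta\quad\text{or}\quad\lambda_{\min}(\operatorname{Hess}h)\le-\vartheta.$$
Set
$$S=\lceil C_1\vartheta^{-1}\log(1/\vartheta)\rceil,\qquad \sigma=\frac{c_1}{S\sqrt N},\qquad \varrho=\frac{c_2\sigma^2}{NS}.$$
Choose first $c_1$ small, then $c_2$ small, and then $C_1$ large. In particular, $\sigma<\vartheta$ and $(1+\alpha\vartheta)^S>8\sigma/\varrho$.

A perturbation moves $\mathbf X$ by at most $C\sqrt N\varrho\le\sigma/2$. It increases $h$ by at most $CN\varrho\le h_0$. By (21), an epoch that starts in $\{h\le h_0\}$ also ends there.

*Progress in an epoch.* Suppose that an epoch starts at $\mathbf X$ with $h>h_0$. If $\|\operatorname{grad}h(\mathbf X)\|>\sigma$, the gradient after the perturbation has norm at least $\sigma/2$. The first step then decreases $h$ by at least $c\sigma^2$.

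Otherwise, $M$ has a unit tangent eigenvector $\mathbf e$ with eigenvalue $\lambda=\|M\|_{\rm op}\ge1+\alpha\vartheta$. The variable $\langle\boldsymbol\xi,\mathbf e\rangle$ has second moment one and fourth moment at most three. By the Paley–Zygmund inequality, its absolute value is at least $1/2$ with probability at least $3/16$.

For such a draw, let $\mathbf d_k$ be the difference of the trajectories started with $\boldsymbol\xi$ and $-\boldsymbol\xi$. Then $|\langle\mathbf d_0,\mathbf e\rangle|\ge\varrho/2$ and $\|\mathbf d_0\|\le C\sqrt N\varrho$. If both trajectories stayed within $\sigma$ of $\mathbf X$ for $S$ steps, (20) would give
$$\|\mathbf d_S-M^S\mathbf d_0\|\le\lambda^S(e^{C\sigma S}-1)\|\mathbf d_0\|\le\lambda^S\varrho/4.$$
This would imply $\|\mathbf d_S\|\ge\lambda^S\varrho/4>2\sigma$, a contradiction.

By symmetry, the actual trajectory leaves the ball with probability at least $3/32$. When it does, (19) and Cauchy–Schwarz show that the gradient steps decrease $h$ by at least $c\sigma^2/S$. They never increase $h$, and the perturbation costs at most $Cc_2\sigma^2/S$. In either case, the conditional expected decrease over the epoch is at least $c/(NS^3)$.

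*Conclusion.* Since $0\le h\le CN$, the expected number of epochs needed to reach $\{h\le h_0\}$ is at most $CN^2S^3$, from any starting point. By Markov's inequality and repetition,
$$J=\lceil2CN^2S^3\rceil\lceil\log_2(1/\zeta)\rceil$$
epochs suffice with probability at least $1-\zeta$. Part (i) now follows from (21) and $\max_{i,j}\|X_i-X_j\|^2\le4h/\gamma$. ∎
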